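# TD(0) Can Be Exponentially Faster than Every Residual Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual gradient algorithm is often slower than TD(0). This is usually blamed on ill-conditioning, which suggests that a better optimiser would close the gap. We prove that in the worst case no optimiser does. We consider all methods, possibly randomised and with unlimited memory, that evaluate the Bellman error and its gradient. On tabular episodic problems of horizon $\ell$, synchronous TD(0) finds the value function in $\ell$ sweeps. The best such method needs exactly $2^\ell-1$ sweeps, and at least $2^{\ell-1}$ merely to halve the error, even under uniform sampling. For $N$ uniformly sampled states and a fixed discount factor, TD(0) halves the error in $O(\log N)$ sweeps. We show that $\exp(\Theta(\sqrt{\log N}))$ residual gradient sweeps are necessary and sufficient.

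## 1. Introduction

Most Reinforcement Learning (RL) algorithms contain a policy evaluation step, in which the expected discounted reward of a fixed policy is estimated for each state. There are two classical approaches. The TD(0) algorithm (Sutton, 1988) moves each estimate towards its one-step backup. The residual gradient (RG) algorithm (Baird, 1995) performs gradient descent on the Bellman error. The second approach is attractive because it turns policy evaluation into the minimisation of a loss, and any optimiser can then be used. Its drawback is slow convergence.

Schoknecht and Merke (2003) proved that synchronous TD(0) has a better asymptotic rate than the synchronous RG algorithm. They assumed a tabular representation, uniform sampling, real eigenvalues and optimal constant learning rates. Wang and Ueda (2022) showed that on chains and cycles the condition number of the Bellman error is quadratic in the horizon. Sharifnassab and Sutton (2023) bounded this condition number from below for general tabular problems and proposed a Gauss–Newton remedy. These results explain why gradient descent is slow. They leave open whether the fault lies with gradient descent or with the gradient itself.

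Known complexity bounds do not decide this question. The bounds for value iteration of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) concern Bellman backups and restrict the iterates to a linear span. Bounds for unrestricted algorithms exist for general linear systems (Nemirovsky & Yudin, 1983; Braverman et al., 2020; Dereziński et al., 2026). But they rely on rotating the matrix, and a rotated transition matrix is in general no longer a transition matrix.

In this paper we determine how many evaluations of the Bellman error and its gradient the best possible method needs. The answer is exponential in the horizon, and the hard problems satisfy the assumptions of Schoknecht and Merke. The cause is a cancellation. The gradient at a state combines the TD error of that state with those of its predecessors, and this can erase every trace of the transitions along which TD(0) propagates reward. We also give a method that attains our lower bound in terms of the number of states, up to the constant in the exponent.

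## 2. Synchronous Policy Evaluation

We first fix the problem and the two kinds of algorithm to be compared.

### 2.1. The Bellman Error

A fixed policy on $N$ states defines a reward vector $R\in\mathbb R^N$ and a nonnegative transition matrix $P$ with row sums at most one. The missing probability ends the episode. Let $\gamma\in(0,1)$ be the discount factor, and put $h=1/(1-\gamma)$ and $L=I-\gamma P$. The value function is $V^*=L^{-1}R$. A table $V\in\mathbb R^N$ has the TD errors
$$\delta(V)=R+\gamma PV-V .$$
States are sampled from a positive distribution $d$, and $D=\operatorname{diag}(d)$. We write $\|x\|_B^2=x^\top Bx$, and $\|\cdot\|$ for the Euclidean and spectral norms. The Bellman error and its gradient are
$$E_B(V)=\tfrac12\|\delta(V)\|_D^2,\qquad \nabla E_B(V)=-L^\top D\,\delta(V). \tag{1}$$
We work with exact expectations and exact arithmetic. The problem of double sampling therefore plays no part in our bounds.

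**Definition 1** *A problem has* horizon $\ell$ *if its states are divided into levels $1,\dots,\ell$ such that every transition ends the episode or leads to a strictly higher level.*

### 2.2. The TD(0) Algorithm

One sweep of synchronous TD(0) is the update $V\leftarrow V+\alpha D\delta(V)$. Under uniform sampling we take $\alpha=N$. Under other distributions the per-state learning rates $1/d_i$ have the same effect. From $V^0=0$ we obtain
$$V^t-V^*=-(\gamma P)^tV^*,\qquad \delta(V^t)=(\gamma P)^tR. \tag{2}$$
Thus TD(0) is exact after $\ell$ sweeps on a problem of horizon $\ell$.

We say that $\widehat V$ *halves the error* if $\|\widehat V-V^*\|_D\le\frac12\|V^*\|_D$. Under uniform sampling $\|x\|_D\le\|x\|_\infty\le\sqrt N\|x\|_D$. Hence TD(0) halves the error of any such problem in $\lceil h\log(2\sqrt N)\rceil$ sweeps.

### 2.3. Residual Gradient Methods

The RG algorithm is the iteration $V\leftarrow V-\alpha\nabla E_B(V)$. We allow any use of this information.

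**Definition 2** *An* RG method *is given $N$, $\gamma$, $d$ and the levels, if there are any. In each* sweep *it chooses a table $V$ and receives $E_B(V)$ and $\nabla E_B(V)$. Finally it outputs a table $\widehat V$. It may randomise and perform arbitrary computations between sweeps.*

The Hessian of $E_B$ is $H=L^\top DL$, and $Hx=\nabla E_B(x)-\nabla E_B(0)$. The definition therefore covers momentum, Adam, conjugate gradients, quasi-Newton and Hessian-free Newton methods, and preconditioners learned from gradients.

## 3. Optimal Convergence

### 3.1. An Optimal Update Schedule

By (1), a partial derivative of $E_B$ reveals the TD error of a state once its predecessors have TD error zero. Updating the state disturbs those predecessors again. This leads to the recursion of the Tower of Hanoi.

**Lemma 1** *There is an RG method that outputs $V^*$ after $2^\ell-1$ sweeps on every problem of horizon $\ell$.*

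*Proof:* We define a procedure $\mathrm{Solve}(j)$ that changes only levels $1,\dots,j$ and makes their TD errors zero. $\mathrm{Solve}(0)$ does nothing. $\mathrm{Solve}(j)$ first calls $\mathrm{Solve}(j-1)$. Now $\partial_iE_B=-d_i\delta_i$ for each state $i$ of level $j$. One sweep suffices to add $\delta_i$ to $V_i$ for these states, which makes their TD errors zero. A second call of $\mathrm{Solve}(j-1)$ repairs the lower levels and leaves the TD errors of level $j$ unchanged. The cost satisfies $T_j=2T_{j-1}+1$ with $T_0=0$. □

### 3.2. The Bellman Error as a Chain

This schedule looks wasteful. It is nevertheless optimal, because the Bellman error of a short episode can equal the energy of a very long chain. The underlying identity is the classical orthogonality of the hierarchical basis in one dimension (cf. Yserentant, 1986).

**Lemma 2** *Let $q=2^\ell$, and for $0<i<q$ let $s_i$ be the largest power of two dividing $i$. For all vectors $z_0,\dots,z_q$,*
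$$\sum_{i=1}^{q-1}\frac{2}{s_i}\Big\|z_i-\frac{z_{i-s_i}+z_{i+s_i}}2\Big\|^2=\sum_{i=1}^q\|z_i-z_{i-1}\|^2-\frac{\|z_q-z_0\|^2}{q}. \tag{3}$$

*Proof:* The parallelogram law gives
$$\frac2s\Big\|z_i-\frac{z_{i-s}+z_{i+s}}2\Big\|^2=\frac{\|z_i-z_{i-s}\|^2+\|z_{i+s}-z_i\|^2}{s}-\frac{\|z_{i+s}-z_{i-s}\|^2}{2s}.$$
Sum over all $i$ with $s_i=s$, and then over $s=1,2,4,\dots,q/2$. The right-hand sides telescope. □

The left side of (3) has the form of a Bellman error of horizon $\ell$. Up to the boundary term, the right side is Nesterov's (2004) worst-case quadratic on a chain of length $2^\ell$.

### 3.3. Comparison of TD(0) and RG Methods

We can now state the main results. Both are proved in the appendix. Throughout, $c$, $C$ and all implicit constants are positive and depend only on $\gamma$.

**Theorem 1** *Let $\ell\ge2$ and $N\ge2^{C\ell^2}$. There is a distribution over uniformly sampled problems with $N$ states and horizon $\ell$ such that:*

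*(a) every RG method with fewer than $2^\ell-1$ sweeps outputs $V^*$ with probability at most $1/4$;*

*(b) every RG method with fewer than $2^{\ell-1}$ sweeps halves the error with probability at most $1/4$.*

Together with Lemma 1, this shows that the worst-case cost of exact evaluation is precisely $2^\ell-1$ sweeps, where TD(0) needs $\ell$. The hard problems have triangular transition matrices and hence real eigenvalues.

The next theorem shows that $2^{\Omega(\ell^2)}$ states are needed for part (b). It also settles the dependence on $N$ for general problems, which may contain cycles.

**Theorem 2** *Fix $\gamma\in(0,1)$.*

*(a) For large $N$, an RG method that halves the error with probability at least $1/2$ on every uniformly sampled problem with $N$ states needs at least $\exp(c\sqrt{\log N})$ sweeps.*

*(b) Let $m\ge2$ and $0<\varepsilon<1$. There is an RG method that, on every problem with $\min_id_i\ge1/m$, achieves $\|\widehat V-V^*\|_D\le\varepsilon\|V^*\|_D$ with probability at least $3/4$ in at most*
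$$\exp\big(C\sqrt{\log m}\big)\log(2/\varepsilon)$$
*sweeps.*

For uniform sampling $m=N$, so the optimal number of sweeps is $\exp(\Theta(\sqrt{\log N}))$. This exceeds every power of the $O(\log N)$ sweeps of TD(0), but it is smaller than every power of $N$. Part (b) bounds sweeps only, and we do not propose its method for practical use.

The gap persists if progress is measured by the Bellman error, the quantity that RG methods minimise. By (2), TD(0) guarantees $\|\delta(V^t)\|_D\le\gamma^t\|R\|_\infty$ for every $N$. No RG method has a geometric rate that is independent of $N$.

**Corollary 1** *Suppose that an RG method with $t\ge2$ sweeps achieves $\|\delta(\widehat V)\|_D\le\varepsilon\|R\|_\infty$ with probability at least $1/2$ on all uniformly sampled problems. Then $\varepsilon\ge\exp(-C\log^2t)$.*

*Proof:* Apply Theorem 1(b) with $\ell=\lfloor\log_2t\rfloor+2$ and the smallest permitted $N$. We have $\|\widehat V-V^*\|_D\le h\sqrt N\|\delta(\widehat V)\|_D$ and $\|R\|_\infty\le2\sqrt N\|V^*\|_D$. So $\varepsilon\le1/(4hN)$ would halve the error. □

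## 4. Applications

The cancellation already occurs in the gambler's problem (Sutton & Barto, 2018). A gambler bets on a fair coin until his capital is $0$ or $q=2^\ell$, and receives reward one for reaching $q$. With capital $i$ he stakes $s_i$. Every bet at least doubles the next stake, so the horizon is $\ell$. As usual for this example we do not discount, and $V_i^*=i/q$.

Let $d_i$ be proportional to $1/s_i$. By Lemma 2 the Bellman error is proportional to
$$\sum_{i=1}^q(V_i-V_{i-1})^2-\frac1q,\qquad V_0=0,\quad V_q=1.$$
The partial derivative at $i$ involves only the capitals $i-1$, $i$ and $i+1$. All bets larger than one have disappeared.

Consider a method that starts from zero and changes an entry only after its partial derivative has been nonzero. The RG algorithm, momentum, conjugate gradients and Adam are of this kind. After $t$ sweeps all entries $i<q-t$ are still zero. For $q=1024$, TD(0) is exact after 10 sweeps. After 511 sweeps the other methods still assign value zero to capital 512, although a single bet wins from there with probability $1/2$.

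A method designed for this example could of course solve it at once. The proof of Theorem 1 prevents this by hiding an independent random rotation in each link of the chain.

## 5. Function Approximation and Other Extensions

Let $V_w$ be any differentiable parameterisation, linear or not, that is chosen without knowledge of $P$ and $R$. The gradient with respect to $w$ can be computed from $\nabla E_B(V_w)$. Our lower bounds therefore hold for every such architecture. They also cover exact gradients of the tabular projected Bellman error (Sutton et al., 2009), which equals $E_B$, and the synchronous form of the basic Gauss–Newton iteration of Sharifnassab and Sutton (2023).

The bounds do not cover methods that see individual transitions or TD errors, such as minibatch methods, primal-dual gradient TD methods or Baird's mixture of the two updates. They also depend on off-policy sampling. If $d$ is stationary for $P$, the eigenvalues of $D^{-1}H$ lie in $[(1-\gamma)^2,(1+\gamma)^2]$ and conjugate gradients attain the rate $\gamma$. Finally, the hard problems use transitions that skip levels, since these are the transitions that cancel.

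## 6. Conclusions

The slowness of the residual gradient cannot in general be removed by a better optimiser. In the worst case, minimising the Bellman error takes $2^\ell-1$ sweeps where TD(0) takes $\ell$, and $\exp(\Theta(\sqrt{\log N}))$ sweeps where TD(0) takes $O(\log N)$. An algorithm that is to match TD(0) off-policy must use more than the values and gradients of this loss. It remains open how the optimal number of sweeps depends jointly on $N$ and $1/(1-\gamma)$.

## References

Arora, S., & Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.

Axelsson, O., & Vassilevski, P. S. (1989). Algebraic multilevel preconditioning methods I. *Numerische Mathematik*, *56*.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

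Caffarelli, L. A., & Friedman, A. (1979). The obstacle problem for the biharmonic operator. *Annali della Scuola Normale Superiore di Pisa*, *6*.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., & Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Goyal, V., & Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research*, *71*.

Gremban, K. (1996). *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*. PhD thesis, Carnegie Mellon University.

Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., & Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.

Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*.

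Lee, J., & Ryu, E. K. (2023). Accelerating value iteration with anchoring. *NeurIPS*.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Schoknecht, R., & Merke, A. (2003). TD(0) converges provably faster than the residual gradient algorithm. *ICML*.

Sharifnassab, A., & Sutton, R. S. (2023). Toward efficient gradient-based value estimation. *ICML*.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, *3*.

Sutton, R. S., & Barto, A. G. (2018). *Reinforcement learning: An introduction* (2nd ed.). MIT Press.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., & Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.

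Wang, Z. T., & Ueda, M. (2022). Convergent and efficient deep Q network algorithm. *ICLR*.

Yserentant, H. (1986). On the multi-level splitting of finite element spaces. *Numerische Mathematik*, *49*.

## Appendix

The proof of Theorem 1 needs one auxiliary lemma. It is an instance of the hidden random matrix method (cf. Braverman et al., 2020; Dereziński et al., 2026).

Let $n=10q^2$, let $e\in\mathbb R^n$ be a fixed unit vector, and let $\Omega_1,\dots,\Omega_{q-1}$ be independent Haar-distributed orthogonal $n\times n$ matrices. Put $O_0=I$, $O_i=\Omega_iO_{i-1}$ and $v_i=O_ie$. In one *round*, an algorithm simultaneously requests one product with each $\Omega_i$ and one with each $\Omega_i^\top$.

**Lemma 3** *If a unit vector $w$ is computed from $t$ rounds and $t<i<q$, then $\mathbb E(w^\top v_i)^2\le1/8$.*

*Proof:* We may fix the random seed of the algorithm. Let $\mathbb E_t$ denote expectation given the first $t$ rounds. Let $\Pi_i^t$ project onto the span of the vectors submitted to $\Omega_i$ and those returned by $\Omega_i^\top$. Its rank is at most $2t$, and $\bar\Omega_i=\Omega_i\Pi_i^t$ is known after $t$ rounds.

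Each answer involves a single $\Omega_i$. Conditioning a Haar matrix on the image or preimage of a vector leaves it Haar on the orthogonal complement. By induction over the requests, the $\Omega_i$ are conditionally independent, and each is uniform among the orthogonal extensions of $\bar\Omega_i$.

Put $\bar v_i^t=\mathbb E_tv_i$ and $\beta=1/(n-2q)\le1/(8q^2)$. It follows that $\bar v_i^t=\bar\Omega_i\bar v_{i-1}^t$ and
$$\mathbb E_t\,v_iv_i^\top\preceq\bar\Omega_i\big(\mathbb E_t\,v_{i-1}v_{i-1}^\top\big)\bar\Omega_i^\top+\beta(I-\bar\Omega_i\bar\Omega_i^\top).$$
Induction on $i$ yields
$$\mathbb E_t\,v_iv_i^\top\preceq\bar v_i^t(\bar v_i^t)^\top+\beta I. \tag{4}$$

Let $a(i,t)=\mathbb E\|\bar v_i^t\|^2$. Given $t-1$ rounds, $\Pi_i^t$ depends only on $\Omega_i$ and is therefore independent of $v_{i-1}$. Jensen's inequality and (4) give
$$a(i,t)=\mathbb E\|\Pi_i^t\bar v_{i-1}^t\|^2\le\mathbb E\|\Pi_i^tv_{i-1}\|^2\le a(i-1,t-1)+2t\beta .$$
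Since $a(j,0)=0$ for $j\ge1$, we get $a(i,t)\le t(t+1)\beta$ for $t<i$. By (4) again, $\mathbb E(w^\top v_i)^2\le(t^2+t+1)\beta\le1/8$. □

### Proof of Theorem 1

*The problem.* Let $q=2^\ell$ and $p=\lceil n/\gamma\rceil$. For $0<i<q$ define
$$r_i=\log_2\frac{q}{2s_i},\qquad c_i=p^{-r_i},\qquad \nu_i=(2p^2)^{r_i}.$$
Block $i$ has level $\ell-r_i$. It contains $\nu_i$ copies of a state $(i,a,\sigma)$ for each $a\in\{1,\dots,n\}$ and $\sigma=\pm1$. The signs serve to represent negative matrix entries, as in the double cover of Gremban (1996).

From block $i$ the process selects $j=i-s_i$ or $j=i+s_i$, each with probability $1/2$. If $j\in\{0,q\}$, the episode ends. Otherwise $r_j<r_i$, and the overall probability of moving from $(i,a,\sigma)$ to each copy of $(j,b,\tau)$ is
$$\frac1{4n\nu_j}\Big(1+\sigma\tau\,\frac{nc_i}{\gamma c_j}\,(O_iO_j^\top)_{ab}\Big). \tag{5}$$
These numbers are nonnegative because $c_i/c_j\le1/p$, and they sum to $1/2$ over block $j$. The reward of $(i,a,\sigma)$ is $\sigma c_i(v_i)_a/2$ if $i=s_i$, and zero otherwise.

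For each $(a,\sigma)$ we add $M=\lceil2q^2/\gamma^2\rceil$ *entry states* of level one. They have reward zero and lead to the single state $(q/2,a,\sigma)$. So far there are $2^{O(\ell^2)}$ states. We fill up to $N$ with states that terminate at once with reward zero.

*The Bellman error.* On the blocks, every table decomposes uniquely as
$$V(i,a,\sigma,\text{copy})=\sigma c_i(x_i)_a+W(i,a,\sigma,\text{copy}),$$
where $x_i\in\mathbb R^n$ and, for each $(i,a)$, the sum of $\sigma W$ over signs and copies is zero. This decomposition does not involve the rotations. Put $x_0=z_0=e$, $z_q=0$ and $z_i=O_i^\top x_i$. By (5), the TD error on block $i$ is
$$-\sigma c_i\Big[O_i\Big(z_i-\frac{z_{i-s_i}+z_{i+s_i}}2\Big)\Big]_a+(\gamma PW-W).$$
The vector $PW$ is constant on each block and does not depend on the rotations. Hence the two summands are orthogonal. Using $2\nu_ic_i^2=q/s_i$ and Lemma 2, we obtain
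$$2N\,E_B(V)=\frac q2\sum_{i=1}^{q-1}\|x_i-\Omega_ix_{i-1}\|^2+Q(V), \tag{6}$$
where the quadratic function $Q$ does not depend on the rotations. The value and the gradient of (6) are determined by the products $\Omega_ix_{i-1}$ and $\Omega_i^\top x_i$. Thus one sweep can be simulated by one round.

*The bounds.* The value function has $W=0$ and $x_i=(1-i/q)v_i$. It determines $v_{q-1}$, so Lemma 3 with $i=q-1$ proves (a).

On the entry states $V^*$ takes the values $\gamma\sigma(v_{q/2})_a/2$. Their squares sum to $M\gamma^2/2\ge q^2$. The squares of all other values sum to at most $\sum_iq/s_i\le q^2$. Hence a table that halves the error has relative squared error at most $1/2$ on the entry states. Multiplying its entries there by $2\sigma/\gamma$ and averaging for each $a$ gives a vector $w$ with $\|w-v_{q/2}\|^2\le1/2$. Then $(w^\top v_{q/2})^2\ge\|w\|^2/2>0$. With fewer than $q/2$ sweeps, Lemma 3 and Markov's inequality bound the probability of this by $1/4$. □

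The proof is unchanged if termination is represented by an absorbing state with reward zero, since its table entry affects only $Q$.

### Lemmas for Theorem 2

The method of part (b) approximately inverts $H+\Delta$ for a sequence of diagonal matrices $\Delta$. Each stage divides the trace of $\Delta$ by about
$$k=\big\lceil\exp\sqrt{\log m}\,\big\rceil$$
and multiplies the cost of applying the inverse by about four. The recursion is in the spirit of multilevel preconditioning (Axelsson & Vassilevski, 1989). The main task is to find, without seeing $P$, matrices $\Delta$ for which the inverse can be learned.

We may assume that $m$ is large. Note that $N\le m$. Vectors are identified with diagonal matrices, and products of and inequalities between vectors are taken entrywise. We write $\|X\|_{\rm abs}$ for the spectral norm of the matrix $(|X_{ij}|)$. This norm is submultiplicative and at least $\|X\|$. Since $\|z\|_\infty\le h\|Lz\|_\infty$,
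$$\frac{\|z\|_\infty^2}{h^2m}\le z^\top Hz\le4\|z\|_\infty^2. \tag{7}$$

Randomness enters only through the lemma of Johnson and Lindenstrauss (1984). If a matrix has at most $2m$ rows, its products with $O(\zeta^{-2}\log m)$ Gaussian vectors estimate the inner product of any two rows to within $\zeta$ times the product of their norms. The estimates hold simultaneously with probability at least $1-1/m$. We use this $k^{O(1)}$ times with fresh vectors. All estimates are then correct with probability at least $3/4$, and we assume that they are.

**Definition 3** *A vector $\Delta>0$ is* admissible *if there are vectors $u,y,\mu\ge0$ with*
$$L^\top u=y-\mu,\qquad u\le2d,\qquad u_i\ge\frac{d_i}{2h}\ \text{ whenever }\mu_i>0,\qquad \frac\Delta2\le y+\mu\le4\Delta .$$
*We then write $\Lambda=u+y+\mu$ and $G=(H+\Delta)^{-1}$. A symmetric matrix $Z$ is a* solver *for $\Delta$ if $\|G^{-1/2}ZG^{-1/2}-I\|\le k^{-5}$.*

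One can think of $u$ as a flow along the transitions, with source $y$, sink $\mu$ and capacity of order $d$. The method never needs to know $u$ or $\Lambda$. We have $\gamma P^\top u=u-y+\mu\le\Lambda$. Moreover $u>0$, because $u_i\ge y_i>0$ if $\mu_i=0$.

**Lemma 4** *Let $\Delta$ be admissible. Then $\Lambda\preceq C(H+\Delta)$. For $0<\eta\le1/2$ there is a symmetric $X$ with $\|\Lambda^{1/2}G\Lambda^{1/2}-X\|\le\eta$ and $\|X\|_{\rm abs}\le\eta^{-C}$.*

*Proof:* From $2z_iz_j\le z_i^2+z_j^2$ we get
$$2z^\top uLz\ge z^\top(2u-\gamma u-\gamma P^\top u)z=z^\top(u/h+y-\mu)z. \tag{8}$$
The left side is at most $\|z\|_u^2/(2h)+2h\|Lz\|_u^2$. Therefore
$$\|z\|_\Lambda^2\le C\big(\|Lz\|_u^2+\|z\|_\Delta^2\big). \tag{9}$$
As $u\le2d$, the first claim follows.

For the second claim put $B=u^{1/2}L\Lambda^{-1/2}$ and
$$\mathcal M=\begin{pmatrix}\Delta/\Lambda&B^\top\\B&-u/d\end{pmatrix}.$$
The absolute row sums of $L$ are at most 2, and $u+\gamma P^\top u\le2\Lambda$. So the Cauchy–Schwarz inequality gives $\|B\|_{\rm abs}\le2$, and $\|\mathcal M\|_{\rm abs}\le C$.

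We next show that $\|\mathcal M^{-1}\|\le C$. For vectors $x,w$ let $f=\Delta x+L^\top w$ and $g=Lx-w/d$. Then $\mathcal M$ maps $(\Lambda^{1/2}x,u^{-1/2}w)$ to $(\Lambda^{-1/2}f,u^{1/2}g)$. Call the norms of these two vectors $a$ and $\rho$. We have
$$b^2:=\|x\|_\Delta^2+\|w\|_{1/d}^2=x^\top f-w^\top g\le a\rho .$$
Since $\|Lx\|_u\le\rho+\sqrt2\,b$, inequality (9) gives $\|x\|_\Lambda\le C(\rho+b)$.

Split $w=w'+w''$, where $w'$ is the restriction to the support of $\mu$. Then $\|w'\|_{1/u}\le\sqrt{2h}\,b$. For $z=w''/u$, inequality (8) gives $2z^\top L^\top w''\ge\|z\|_\Lambda^2/h$. Hence
$$\|w''\|_{1/u}\le\|z\|_\Lambda\le2h\|L^\top w''\|_{1/\Lambda}\le2h\big(\|f-\Delta x\|_{1/\Lambda}+2\|w'\|_{1/u}\big)\le C(\rho+b).$$
Altogether $a\le C(\rho+\sqrt{a\rho})$, which implies $a=O(\rho)$.

Let $\kappa=O(1)$ bound both $\|\mathcal M\|_{\rm abs}$ and $\|\mathcal M^{-1}\|$. Then
$$\mathcal M^{-1}=\kappa^{-2}\mathcal M\sum_{j\ge0}(I-\kappa^{-2}\mathcal M^2)^j.$$
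The matrix in brackets has spectral norm at most $1-\kappa^{-4}$ and absolute norm at most 2. Truncation after $O(\log(1/\eta))$ terms thus gives error at most $\eta$ and absolute norm $\eta^{-O(1)}$. Finally, the upper left block of $\mathcal M^{-1}$ is $\Lambda^{1/2}G\Lambda^{1/2}$. □

A matrix of this kind can be learned from few products. We use matrix multiplicative weights (Arora & Kale, 2007), which Jambulapati et al. (2023) applied to the recovery of preconditioners.

**Lemma 5** *Let $0<\eta\le1\le K$, and let $\mathcal X$ be the set of symmetric $N\times N$ matrices with $\|X\|_{\rm abs}\le K$. Suppose that $M$ is symmetric and $\|M-X^*\|\le\eta$ for some $X^*\in\mathcal X$. Then $(K\eta^{-1}\log m)^{O(1)}$ products with $M$ suffice to find a symmetric $\widehat M$ with $\|M-\widehat M\|\le5\eta$.*

*Proof:* Write $X^\pm=\operatorname{diag}(X,-X)$. Put $\alpha=\eta/(9K^2)$ and $T=\lceil\log(2N)/(\alpha\eta)\rceil$. In step $t=1,\dots,T$ let
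$$W_t=\exp\Big(\alpha\sum_{j<t}(M-X_j)^\pm\Big).$$
The entries of $W_t$ are the inner products of the rows of $W_t^{1/2}$. A Taylor polynomial of degree $O(\alpha TK+\log(K/\eta))$ approximates these rows to relative accuracy $\eta/(10K)$. With the permitted number of products we therefore obtain $\widehat W$ such that
$$|\widehat W_{ij}-(W_t)_{ij}|\le\frac\eta K\sqrt{(W_t)_{ii}(W_t)_{jj}} .$$
It follows that $|\operatorname{tr}((\widehat W-W_t)X^\pm)|\le\eta\operatorname{tr}W_t$ for all $X\in\mathcal X$.

Choose $X_t\in\mathcal X$ to maximise $\operatorname{tr}(\widehat WX^\pm)$. Comparison with $X^*$ gives $\operatorname{tr}(W_t(M-X_t)^\pm)\le3\eta\operatorname{tr}W_t$. We have $\|M-X_t\|\le3K$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$ yield $\operatorname{tr}W_{t+1}\le(1+4\alpha\eta)\operatorname{tr}W_t$. The average $\widehat M$ of the $X_t$ thus satisfies
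$$\alpha T\|M-\widehat M\|\le\log\operatorname{tr}W_{T+1}\le\log(2N)+4\alpha\eta T\le5\alpha\eta T. \qquad\square$$

The next lemma resembles the filtering technique of robust statistics (Diakonikolas et al., 2016). We write $\Gamma_J$ for a principal submatrix and $w(J)=\sum_{j\in J}w_j$.

**Lemma 6** *Let $I\preceq\Gamma\preceq m^{O(1)}I$ and $w\ge0$. With $(\log m)^{O(1)}$ products with $\Gamma$ one can find a set $J$ and $\tau\in(0,1]$ such that $\tau\|\Gamma_J\|\le1$ and, for every nonempty set $J^*$,*
$$\tau\,w(J)\ge\frac{w(J^*)}{C\|\Gamma_{J^*}\|\log^2m}.$$

*Proof:* Let $p$ be the least even integer with $p\ge\log_2m$. Start with $J=\{j:w_j>0\}$. While $J$ is nonempty, put
$$\rho=(\operatorname{tr}\Gamma_J^p)^{1/p},\qquad \lambda_j=(\Gamma_J^p)_{jj}/\rho^p.$$
Estimate the squared row norms of $\Gamma_J^{p/2}$ within a factor 2. This gives $\hat\rho$ within a factor 2 of $\rho$, and numbers $\hat\lambda_j$ that sum to one and lie within a factor 4 of $\lambda_j$. Record $J$ together with $\tau=1/(2\hat\rho)$. Then delete all $j$ with $\hat\lambda_j\ge w_j/(2w(J))$.

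The deleted indices carry at least $1/2$ of $\hat\lambda$ and hence at least $1/8$ of $\lambda$. For the remaining set $J'$, Jensen's inequality applied to the eigenvectors of $\Gamma_{J'}$ gives
$$\operatorname{tr}\Gamma_{J'}^p\le\sum_{j\in J'}(\Gamma_J^p)_{jj}\le\tfrac78\rho^p.$$
Since $\Gamma\succeq I$, the set is empty after $O(\log^2m)$ steps.

Let $K=\|\Gamma_{J^*}\|$. In each step,
$$\sum_{j\in J\cap J^*}(\Gamma_J^p)_{jj}=\operatorname{tr}\big(\Gamma_J^{1/2}\mathbf 1_{J\cap J^*}\Gamma_J^{1/2}\,\Gamma_J^{p-1}\big)\le K\operatorname{tr}\Gamma_J^{p-1}\le2K\rho^{p-1}.$$
So the step deletes weight at most $16Kw(J)/\rho\le64K\tau w(J)$ from $J^*$. All the weight of $J^*$ is eventually deleted. The recorded pair with the largest $\tau w(J)$ therefore has the required properties. □

We obtain the next diagonal from an obstacle problem for $H$. Its solution defines a nonnegative flow, much as the Laplacian has a sign in the biharmonic obstacle problem (cf. Caffarelli & Friedman, 1979).

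**Lemma 7** *Let $\Delta$ be admissible with $m^{-O(1)}\le\Delta\le2$, and let $Z$ be a solver for it. With $k^{O(1)}$ products with $Z$ and $H$ one can find an admissible $\Delta'$ such that*
$$\Delta/k\le\Delta'\le C\Lambda,\qquad\operatorname{tr}\Delta'\le(5/k)\operatorname{tr}\Delta .$$

*Proof:* Put $\xi=\Delta/k$, $A=H+\xi$ and $\omega=50h^2(d+\Delta)$. For $\Theta\in[0,1]^N$ define
$$a_i(x)=\tfrac12\omega_i(x_i-1)_+^2,\qquad f_\Theta(x)=\tfrac12x^\top Ax-3\xi^\top x+\sum_i\Theta_ia_i(x).$$

*Step 1: the obstacle problem.* We use a comparison principle. If for each $i$ either $w_i\ge0$ or $(L^\top w)_i\ge0$, then $w\ge0$. Indeed, the negative part satisfies $w_-\le\gamma P^\top w_-$, and summing the entries shows that $w_-=0$.

Let $x^*$ minimise $f_{\mathbf 1}$ subject to $x\le1+1/(2h)$. Put $u'=DLx^*$, $y'=\xi(3-x^*)\ge\xi$ and $J^*=\{i:x_i^*>1\}$. The optimality conditions state that
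$$L^\top u'=y'-\mu',$$
where $\mu'$ is $\omega(x^*-1)_+$ plus the nonnegative multiplier of the constraint. In particular $\mu'$ has support $J^*$.

On $J^*$ we have $(Lx^*)_i\ge1-\gamma(1+1/(2h))\ge1/(2h)$, so $u_i'\ge d_i/(2h)$. Outside $J^*$ we have $(L^\top u')_i\ge0$. The comparison principle gives $u'\ge0$. Since $L^{-1}$ is entrywise nonnegative, $x^*\ge0$. Consequently $u'\le2d$ and $y'\le3\xi$.

Next apply the principle to $4hu-u'$. If $\mu_i>0$, then $4hu_i\ge2d_i\ge u_i'$. If $\mu_i=0$, then $(L^\top(4hu-u'))_i\ge2h\Delta_i-3\xi_i\ge0$. Thus $u'\le4hu$, and
$$\mu'\le y'+\gamma P^\top u'\le5h\Lambda\le20h(d+\Delta)<\frac{\omega}{2h}.$$
An active constraint would force $\mu_i'\ge\omega_i/(2h)$. So $x^*$ is the unconstrained minimiser of $f_{\mathbf 1}$, and $\mu'=\omega(x^*-1)_+$. On $J^*$ we also have $d\le2hu'\le8h^2u$. By Lemma 4,
$$\omega\mathbf 1_{J^*}\preceq C(H+\Delta). \tag{10}$$

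Suppose that we can compute $\tilde\mu\ge0$ with $|\tilde\mu-\mu'|\le\xi/2$. Then $\Delta'=\xi+\tilde\mu$ is admissible by means of $u',y',\mu'$, and $\xi\le\Delta'\le C\Lambda$. Moreover $\operatorname{tr}(y'-\mu')=(L\mathbf 1)^\top u'\ge0$. Hence $\operatorname{tr}\mu'\le3\operatorname{tr}\xi$ and $\operatorname{tr}\Delta'\le5\operatorname{tr}\xi$. It remains to compute $x^*$ to any prescribed accuracy $m^{-O(1)}$.

*Step 2: switching on the penalties.* The function $f_{\mathbf 1}$ may be badly conditioned relative to $A$, and $J^*$ is unknown. We therefore increase $\Theta$ gradually from zero. Let $x_\Theta$ minimise $f_\Theta$, and put $g(\Theta)=\min f_{\mathbf 1}-\min f_\Theta$. Strong convexity gives
$$\tfrac12\|x_\Theta-x^*\|_A^2\le f_\Theta(x^*)-f_\Theta(x_\Theta)\le g(\Theta). \tag{11}$$
If the entries of $\Theta$ on $J^*$ are raised to one, the minimiser is $x^*$ and the minimum is $\min f_{\mathbf 1}$. Evaluating that function at $x_\Theta$ shows that
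$$g(\Theta)\le w(J^*),\qquad\text{where }w_i=(1-\Theta_i)a_i(x_\Theta). \tag{12}$$
Finally, let $0\le\Theta'\le1-\Theta$ satisfy $\Theta'\omega\preceq A$. For every $z$,
$$f_{\Theta+\Theta'}(x_\Theta+z)\ge f_\Theta(x_\Theta)+\tfrac12\sum_i\Theta_i'\omega_i\big[z_i^2+((x_\Theta)_i+z_i-1)_+^2\big].$$
The bracket is at least $\frac12((x_\Theta)_i-1)_+^2$. Hence
$$g(\Theta+\Theta')\le g(\Theta)-\tfrac12\sum_i\Theta_i'a_i(x_\Theta). \tag{13}$$

In each iteration apply Lemma 6 to $w$ and $\Gamma=I+2k\,\omega^{1/2}Z\omega^{1/2}$, and add $\Theta'=\tau(1-\Theta)\mathbf 1_J$ to $\Theta$. Since $A^{-1}\preceq kG\preceq2kZ$, the condition $\tau\|\Gamma_J\|\le1$ implies $\Theta'\omega\preceq A$. By (10), $\|\Gamma_{J^*}\|=O(k)$. So (12) and (13) show that $g$ decreases by at least the fraction $1/(Ck\log^2m)\ge k^{-2}$.

*Step 3: accuracy and cost.* After $j$ iterations $\Theta\omega\preceq jA$. Thus $f_\Theta$ is 1-strongly convex and $(j+1)$-smooth in the norm $\|\cdot\|_A$. With the preconditioner $Z$ its condition number is $O((j+1)k)$. From $f_\Theta(x_\Theta)\le f_\Theta(0)=0$ we see that $\|x_\Theta\|$ and $g(0)$ are at most $m^{O(1)}$.

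For any constant $b$, preconditioned gradient descent therefore determines $x_\Theta$ and $w$ to within $m^{-b}$ in $O((j+1)k\log m)$ steps. With these approximate weights the recursion becomes
$$g_{j+1}\le(1-k^{-2})g_j+2Nm^{-b}.$$
Choose $b$ large enough and perform $O(k^2\log m)$ iterations. By (11) this yields $x^*$ to the required accuracy, with $k^{O(1)}$ products in total. □

**Lemma 8** *In the situation of Lemma 7, a further $k^{O(1)}$ products with $Z$ suffice to construct a solver $Z'$ for $\Delta'$. A product with $Z'$ costs four products with $Z$ and one with $H$.*

*Proof:* Put $G'=(H+\Delta')^{-1}$, $\Sigma=\Delta+\Delta'$ and $\Psi=(\Delta-\Delta')/\Sigma$. Lemmas 4 and 7 give $\Sigma\le C\Lambda$, $G\preceq CG'$ and $G'\preceq kG$. Hence $M=\Sigma^{1/2}G\Sigma^{1/2}$ has norm $O(1)$. The Woodbury identity reads
$$G'=G+G\Sigma^{1/2}Y\Sigma^{1/2}G,\qquad Y=(I-\Psi M)^{-1}\Psi .$$
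Here $(I-\Psi M)^{-1}=I+\Psi\Sigma^{1/2}G'\Sigma^{1/2}$ has norm $O(k)$.

The matrix $\Sigma^{1/2}Z\Sigma^{1/2}$ is within $O(k^{-5})$ of $M$. By Lemma 4 and $\Sigma\le C\Lambda$, it is also within $O(k^{-5})$ of a symmetric matrix of absolute norm $k^{O(1)}$. Lemma 5 therefore provides an explicit $\widehat M$ with $\|\widehat M-M\|=O(k^{-5})$. The matrix $\widehat Y=(I-\Psi\widehat M)^{-1}\Psi$ is symmetric and satisfies $\|\widehat Y-Y\|=O(k^{-3})$. Define
$$\widetilde Z=Z+Z\Sigma^{1/2}\widehat Y\Sigma^{1/2}Z,\qquad Z'=2\widetilde Z-\widetilde Z(H+\Delta')\widetilde Z .$$
Comparison with the Woodbury identity gives $\|G^{-1/2}(\widetilde Z-G')G^{-1/2}\|=O(k^{-3})$. Since $G\preceq CG'$, the matrix $F=G'^{-1/2}\widetilde ZG'^{-1/2}-I$ also has norm $O(k^{-3})$. Now $G'^{-1/2}Z'G'^{-1/2}=I-F^2$, and $\|F^2\|\le k^{-5}$ for large $k$. A product with $Z'$ needs one product with $H$ and two with $\widetilde Z$, and each of the latter needs two with $Z$. □

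### Proof of Theorem 2

Part (a) follows from Theorem 1(b) with the largest $\ell$ such that $2^{C\ell^2}\le N$.

For part (b), one sweep gives $\nabla E_B(0)$, and each further sweep gives a product with $H$. We start with
$$\Delta_0=2d-H\mathbf 1.$$
Put $u=DL\mathbf 1$, $y=d$ and $\mu=d-H\mathbf 1$. Then $d/h\le u\le d$ and $\mu=d-u+\gamma P^\top u\ge0$, so $\Delta_0$ is admissible. Furthermore $\operatorname{tr}\Delta_0\le2$ and $\Delta_0\ge d+\gamma P^\top d/h$. Therefore
$$H\preceq2(d+\gamma^2P^\top d)\preceq2h\Delta_0 .$$
The matrix $\Delta_0^{-1/2}(H+\Delta_0)\Delta_0^{-1/2}$ thus has its eigenvalues in $[1,2h+1]$. A Neumann series with $O(\log k)$ terms gives a solver $Z_0$ for $\Delta_0$.

Repeated use of Lemmas 7 and 8 yields admissible vectors $\Delta_t$ with solvers $Z_t$, where $\Delta_t\ge d/k^t$ and $\operatorname{tr}\Delta_t\le2(5/k)^t$. We stop at the first $T$ with $2(5/k)^T\le1/(4h^2m)$. Then $T=O(\sqrt{\log m})$ and $k^T=m^{O(1)}$, so the hypothesis of Lemma 7 holds at every stage. A product with $Z_t$ costs $O(4^t\log k)=k^{O(1)}$ sweeps. Hence the whole construction costs $k^{O(1)}$ sweeps.

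By (7) we have $\Delta_T\preceq H/4$. The eigenvalues of $Z_TH$ therefore lie in $[1/2,3/2]$, and each step of the iteration
$$V\leftarrow V-Z_T\nabla E_B(V)$$
reduces $\|V-V^*\|_H$ by a factor of at least two. Again by (7), $\|z\|_D\le h\sqrt m\|z\|_H$ and $\|z\|_H\le2\sqrt m\|z\|_D$. Starting from $V=0$, we reach relative error $\varepsilon$ after $O(\log(m/\varepsilon))$ steps. The total number of sweeps is $k^{O(1)}\log(2/\varepsilon)\le\exp(C\sqrt{\log m})\log(2/\varepsilon)$. □
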